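# Safe Exploration in Multi-Objective Reinforcement Learning for Forward-Backward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how many episodes it takes to reach a Pareto-optimal policy of a Forward-Backward Markov Decision Process (FB-MDP) without harming any objective on the way. We give an algorithm that uses only noisy gradients of variance $\sigma^2$. With probability $1-\delta$, it never executes a policy that is worse than the initial one in any of the $m$ objectives. For $\mu$-strongly convex losses with condition number $\kappa$, it reaches Pareto gap $\varepsilon$ in about
$$\sqrt\kappa\,\log\frac1\varepsilon+\log\kappa\cdot\frac{\sigma^2\log(m/\delta)}{\mu\varepsilon}$$
episodes. The factor $\log\kappa$ becomes $1$ if only the output must be safe, and $\kappa$ if no executed policy may be worse than its predecessor. We prove that all three factors are necessary. The safety guarantee extends to nonconvex losses.

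## 1 Introduction

Reinforcement Learning (RL) improves a policy by executing trial policies, and the system under control bears the cost of every trial. With several objectives, a trial that helps one may damage another. In a wireless network, for example, it may save bandwidth and raise latency.

Anonymous (n.d.) models such systems as FB-MDPs and proposes the actor-critic algorithm FB-MOAC. Its main theorem has two parts. For smooth, strongly convex losses, all losses decrease on average and the parameters approach a Pareto-optimal point at rate $\mathcal O(1/K)$ in $K$ updates. For smooth losses, the squared stationarity measure decays as $\mathcal O(1/\sqrt K)$.

That analysis computes its weights and its step-size bound from exact gradients. The first part also assumes a Pareto-optimal point that dominates all iterates. Exact gradients are essential there: Appendix C.3 shows that a sample-based algorithm which never raises a loss on average can be forced never to move. We therefore ask for exact safety with high probability, and determine its cost. The contributions are as follows.

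(1) We design Safe-FB, which attains the $\mathcal O(1/K)$ rate from samples alone and proves the existence of the dominating point. It is accelerated even when every exploratory policy must dominate the initial one.

(2) We prove lower bounds showing that three natural safety requirements multiply the statistical cost by $1$, $\log\kappa$ and $\kappa$.

(3) For smooth losses, we keep safe exploration and show that the $1/\sqrt K$ term depends only on negative curvature. Convexity alone gives $\tilde{\mathcal O}(1/K)$.

Notation: Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\tilde{\mathcal O}$ also hides logarithms.

## 2 Preliminaries

### 2.1 Pareto Optimality

We minimize $\mathbf J=(J_1,\dots,J_m)$ over a closed convex set $\Theta\subseteq\mathbb R^d$. A point $z$ *dominates* $\theta$ if $\mathbf J(z)\le\mathbf J(\theta)$. The point $\theta$ is *Pareto optimal* if this forces $\mathbf J(z)=\mathbf J(\theta)$. As in Tanabe et al. (2022), the *Pareto gap* is
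$$u(\theta)=\sup_{z\in\Theta}\min_j\big(J_j(\theta)-J_j(z)\big)\ge0.$$
Let $u_R(\theta)$ be the same supremum restricted to $\|z-\theta\|\le R$. The *stationarity measure* $\chi(\theta)$ is the smallest norm of a convex combination of the $\nabla J_j(\theta)$. We use the following standard facts.

**Lemma 2.1.**

*(a) If $\mathbf J(\theta')\le\mathbf J(\theta)-\zeta\mathbf 1$, then $u(\theta')\le u(\theta)-\zeta$.*

*(b) For $\mu$-strongly convex losses, $u(\theta)$ is attained at a unique point $z(\theta)$. This point is Pareto optimal, dominates $\theta$, and satisfies $\|z(\theta)-\theta\|^2\le2u(\theta)/\mu$.*

*(c) In that case, if $u(\theta)\ge\Delta>0$ and $R=\alpha\sqrt{2\Delta/\mu}$ with $0<\alpha\le1$, then $u_R(\theta)\ge\alpha\Delta$.*

*(d) For $L$-smooth losses and $\Theta=\mathbb R^d$, we have $\chi(\theta)^2\le2Lu(\theta)$.*

*Proof.* Part (a) follows from the definition. For (b), the function $z\mapsto\max_j(J_j(z)-J_j(\theta))$ is $\mu$-strongly convex, vanishes at $\theta$, and has minimum $-u(\theta)$. Any point dominating its minimizer is also a minimizer, so the two coincide. For (c), move a fraction $\alpha\sqrt{\Delta/u(\theta)}$ of the way to $z(\theta)$ and use convexity. For (d), the minimum-norm combination $g$ satisfies $\langle\nabla J_j(\theta),g\rangle\ge\|g\|^2$ for all $j$. The step $-g/L$ therefore lowers every loss by at least $\|g\|^2/(2L)$. □

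### 2.2 Forward-Backward Markov Decision Process

An episode first draws $\mathbf a_t\sim\pi_\theta(\cdot|\mathbf s_t)$ and $\mathbf s_{t+1}\sim P_f(\cdot|\mathbf s_t,\mathbf a_t)$ forward in time. It then draws $\mathbf y_{t-1}\sim P_b(\cdot|\mathbf y_t,\mathbf a_t)$ backward from a terminal state. Let $\mathcal R_1,\dots,\mathcal R_m$ be the forward and backward returns, and put $J_j(\theta)=-\mathbb E_\theta\mathcal R_j$. Neither kernel depends on $\theta$. Under the usual regularity conditions,
$$G_j=-\mathcal R_j\sum_t\nabla_\theta\log\pi_\theta(\mathbf a_t|\mathbf s_t)$$
is therefore unbiased for $\nabla J_j(\theta)$. Any unbiased estimator of variance at most $\sigma^2$ will do, and the learner sees an episode only through these estimates. The losses are $L$-smooth. When they are $\mu$-strongly convex, we write $\kappa=L/\mu$.

The learner is given $\theta^0\in\Theta$ and a bound $\Delta_0\ge u(\theta^0)$. It executes $\theta^1,\dots,\theta^K$, one episode each, and outputs $\hat\theta=\theta^{K+1}$. We call a run

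- **output-safe** if $\mathbf J(\hat\theta)\le\mathbf J(\theta^0)$;
- **conservative** if $\mathbf J(\theta^k)\le\mathbf J(\theta^0)$ for $1\le k\le K+1$;
- **monotone** if $\mathbf J(\theta^k)\le\mathbf J(\theta^{k-1})$ for $1\le k\le K+1$.

None of these requirements allows any slack.

## 3 Safe Forward-Backward Multi-Objective RL Algorithm

Safe-FB consists of *calls*. A call receives a base point, a radius $R$, a tolerance $\zeta$, a confidence level $\delta'\in(0,1)$ and a number $a\ge2$. It returns a point $x$ and a certificate $c$, which bounds the change of every loss.

Within a call we translate so that the base point is $0$ and $\mathbf J(0)=0$. Put $X=\{w\in\Theta:\|w\|\le R\}$ and
$$
\begin{gathered}
N=\big\lceil7R\sqrt{L/\zeta}\,\big\rceil,\qquad \ell=\log\frac{6m}{\delta'},\qquad b=\Big\lceil\frac{\log(4mN/\delta')}{\log a}\Big\rceil,\\
V=9a\sigma R,\qquad B=\Big\lceil\frac{144V^2\ell}{N\zeta^2}\Big\rceil,\qquad \tau=V\sqrt{NB/\ell}.
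\end{gathered}\tag{1}
$$
If $LR^2>\zeta$, the call performs the $N$ rounds of Table 1, starting from $v_0=q_0=0$ and $X_1=X$. The remaining case is described at the end of Section 3.2.

Table 1: Round $k$ of a call

| Step | Operation |
|---|---|
| 1 | **Safe prediction.** Project $v_{k-1}$ onto $X_k$ to obtain $\tilde v_k$. Set $q_k=(v_1+\dots+v_{k-1}+\tilde v_k)/(N+k)$. |
| 2 | **Evaluation.** Build an affine model of each loss at $q_k$. |
| 3 | **Optimization.** Take $B$ actor steps to obtain $v_k\in X_k$, and construct $X_{k+1}\subseteq X$. |

### 3.1 Critic Agents

Loss values are not observed, so the critics bound them by summing gradients along a chain from $q_k$ to the base point. In round $k$ the chain is
$$p_i=4^{-i}\,q_{2^i\lfloor k/2^i\rfloor},\qquad i\ge0.$$
Thus $p_0=q_k$, and $p_i=0$ when $2^i>k$. The point $p_i$ is renewed only every $2^i$ rounds, so a call renews at most $2N$ points. Define
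$$h_{k,j}(w)=\langle\nabla J_j(p_0),w-p_1\rangle+\sum_{i\ge1}\langle\nabla J_j(p_i),p_i-p_{i+1}\rangle,\tag{2}$$
and let $\mathcal T_{k,j}(w)=J_j(q_k)+\langle\nabla J_j(q_k),w-q_k\rangle$ be the tangent at $q_k$.

**Lemma 3.1.** *For convex $L$-smooth losses, $\|q_k\|\le R/2$ and $\|q_k-q_{k-1}\|\le4R/N$. Moreover, for every $z$,*
$$\mathcal T_{k,j}(z)\le h_{k,j}(z),\qquad h_{k,j}(z/8)\le\frac{J_j(z)}8+\frac{48LR^2}{N^2}.$$

*Proof.* See Appendix B. □

*Remarks.* The first inequality makes the model usable as a certificate. The second shows that it retains a constant fraction of any available improvement.

At each renewed point $p$, the critics compute a *reference gradient* $\hat g_j(p)$ of accuracy $s=\min\{6a\sigma,N\zeta/(2R)\}$. They run $b$ groups of $\lceil(6a\sigma/s)^2\rceil$ episodes at $p$. Among the group means of $G_j$, they select the one that centers the smallest ball containing more than half of the means. Substituting the reference gradients in (2) gives $\hat h_{k,j}$.

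Each actor step also receives a fresh *correction*. Draw $\iota\ge1$ with $\mathbb P(\iota=i)=2^{-i}$, and obtain estimates $G$ at $p_0$ and $G'$ at $p_\iota$. Set
$$\xi^{\rm raw}_j(w)=\langle G_j-\hat g_j(p_0),w-p_1\rangle+2^\iota\langle G'_j-\hat g_j(p_\iota),p_\iota-p_{\iota+1}\rangle,$$
omitting the second term if $2^\iota>k$. For an affine function, write $|\xi|_R=\sup_{\|w\|\le R}|\xi(w)|$. The correction is $\xi_j=\min\{1,\tau/|\xi_j^{\rm raw}|_R\}\,\xi_j^{\rm raw}$.

### 3.2 Actor Agent

Start with $z_0=0$ and the uniform probability vector $\omega_0$. For $t=(k-1)B+1,\dots,kB$, compute
$$w_t=\arg\min_{w\in X_k}\Big\{\tau\log\sum_j\omega_{t-1,j}e^{\hat h_{k,j}(w)/\tau}+\frac L{2N}\|w-v_{k-1}\|^2+\frac\tau{2R^2}\|w-z_{t-1}\|^2\Big\}.\tag{3}$$
Define probability weights $\beta_{t,j}\propto\omega_{t-1,j}e^{\hat h_{k,j}(w_t)/\tau}$. Then draw corrections $\xi_{t,j}$ and update
$$z_t=w_t-\frac{R^2}\tau\sum_j\beta_{t,j}\nabla\xi_{t,j},\qquad\omega_{t,j}\propto\beta_{t,j}e^{\xi_{t,j}(w_t)/\tau}.\tag{4}$$
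Let $v_k$ be the average of the $w_t$ of round $k$, and put $H_{t,j}=\hat h_{k,j}+\xi_{t,j}$ for those $t$. The running scores and the next feasible set are
$$C_{k,j}=\frac1B\sum_{t\le kB}H_{t,j}(w_t)+\frac L{2N}\sum_{i\le k}\|v_i-v_{i-1}\|^2,$$
$$X_{k+1}=\{w\in X:\ C_{k,j}+\hat h_{k,j}(w)\le4N\zeta\ \text{ for all }j\}.\tag{5}$$
Projection onto this set stops momentum from carrying the next executed policy into an unsafe region. If the set is empty, the call returns $(x,c)=(0,0)$. Otherwise, with $x_k=(v_1+\dots+v_k)/(N+k)$, it returns after round $N$
$$x=x_N,\qquad c=\frac{\max_jC_{N,j}}{2N}+\frac\zeta8.$$

When $LR^2\le\zeta$, the call is *on-policy*. It computes reference gradients of accuracy $\zeta/(4R)$ at the base point only. It returns a minimizer $x$ of $\max_j\langle\hat g_j(0),w\rangle$ over $X$, with $c$ equal to the minimum plus $3\zeta/4$.

### 3.3 Safety Margin

The outer loop keeps an accepted point, initially $\theta^0$, and a margin $M$, initially $0$. With $n=\lceil\log_2(\Delta_0/\varepsilon)\rceil$, it visits the levels $r=n-1,\dots,0$. At level $r$ it sets $\Delta=2^r\varepsilon$ and repeats these steps.

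1. Choose $\alpha$ from Table 2.
2. Make a call at the accepted point with $R=\alpha\sqrt{2\Delta/\mu}$, $\zeta=\alpha\Delta/32$, $a=2^{1+r/4}$ and $\delta'=4^{-r}\delta/(2\bar I)$.
3. If $c\le-\zeta$, accept $x$ and add $\zeta$ to $M$. Otherwise end the level.

A level also ends once its accepted tolerances sum to at least $\Delta$. Here $\bar I\lesssim I$ is the deterministic bound on the calls per level derived in Appendix C.1. The output is the last accepted point.

Table 2: Step rules and complexity factors

| Requirement | $\alpha$ | $A$ | $I$ |
|---|---|---|---|
| output-safe | $1$ | $\sqrt\kappa$ | $1$ |
| conservative | $\max\{1/(64\kappa),\min\{1,M/\Delta\}\}$ | $\sqrt\kappa$ | $1+\log\kappa$ |
| monotone | $1/(64\kappa)$ | $\kappa$ | $\kappa$ |

## 4 Evaluation

### 4.1 Analytical Results

**Strongly convex losses.** Fix a row of Table 2 and put $\Lambda=\log(16m\kappa/\delta)$. With probability $1-\delta$, Safe-FB meets the requirement of that row and attains $u(\hat\theta)\le\varepsilon$, using
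$$K\lesssim A\Big(\log\frac{\Delta_0}\varepsilon+\Lambda\log\Lambda\Big)+I\,\frac{\sigma^2\log(2mI/\delta)}{\mu\varepsilon}\tag{6}$$
episodes (Theorem C.2). Conversely, for $\kappa\ge100$, $\delta\le1/32$ and $\varepsilon\le\Delta_0/4$, every algorithm with that guarantee needs
$$K\gtrsim I\,\frac{\sigma^2\log(m/\delta)}{\mu\varepsilon}\tag{7}$$
episodes (Theorem C.4). The statistical terms agree up to a universal constant whenever $m/\delta\ge I$.

**Smooth losses.** Suppose that each $J_j+\frac\rho2\|\cdot\|^2$ is convex, which always holds with $\rho=L$. With high probability, a conservative run attains
$$\chi(\hat\theta)^2=\tilde{\mathcal O}\Big(\frac{L\Delta_0}{K^2}+\frac{\sigma^2+\sqrt{L\rho}\,\Delta_0}K+\sigma\sqrt{\frac{\rho\Delta_0}K}\Big)$$
(Theorem C.3). This improves the rate of FB-MOAC when $\rho\ll L$. For $\rho=L$ the exponent is unchanged, and the gain is exact safety from samples alone.

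### 4.2 Scope

The results concern a new algorithm, which knows $L$, $\sigma$, $\Delta_0$ and $\mu$ or $\rho$. We count episodes and assume that the explicit convex subproblems are solved exactly. The lower bounds apply to learners that observe only gradient estimates. We do not claim that the term $A\Lambda\log\Lambda$, or the $I$ inside the logarithm of (6), is necessary.

## 5 Conclusion

Convergence to a dominating Pareto-optimal policy needs no exact gradients. Keeping every executed policy at least as good as the initial one preserves acceleration and costs a factor $\log\kappa$ in the statistical term. Forbidding any deterioration between consecutive episodes costs a factor $\kappa$.

## References

Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

M. Amidzadeh and M. Di Francesco. FB-MOAC: A reinforcement learning algorithm for forward-backward Markov decision processes. *TMLR*, 2025.

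Anonymous. Multi-objective reinforcement learning for forward-backward Markov decision processes. Manuscript, n.d.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.

L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.

E. Garcelon, M. Ghavamzadeh, A. Lazaric, and M. Pirotta. Conservative exploration in reinforcement learning. *AISTATS*, 2020.

S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*, 2013.

G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

S. Liu and L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. arXiv:1907.04472, 2019.

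H. Luo, L. Tang, and X. Yang. An accelerated gradient method with adaptive restart for convex multiobjective optimization problems. arXiv:2501.07863, 2025.

A. Nazin, A. Nemirovsky, A. Tsybakov, and A. Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. *Autom. Remote Control*, 2019.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

M. Papini, M. Pirotta, and M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning*, 2022.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 1966.

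K. Sonntag and S. Peitz. Fast multiobjective gradient methods with Nesterov acceleration via inertial gradient-like systems. arXiv:2207.12707, 2022.

H. Tanabe, E. H. Fukuda, and N. Yamashita. An accelerated proximal gradient method for multiobjective optimization. arXiv:2202.10994, 2022.

P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

I. Usmanova, Y. As, M. Kamgarpour, and A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. *JMLR*, 2024.

M. Xu et al. PSMGD: Periodic stochastic multi-gradient descent for fast multi-objective optimization. arXiv:2412.10961, 2024.

S. Zhou, W. Zhang, J. Jiang, W. Zhong, J. Gu, and W. Zhu. On the convergence of stochastic multi-objective gradient manipulation and beyond. *NeurIPS*, 2022.

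F. Zhuo, Y. Yang, and Y. Zhou. ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134, 2026.

# Supplementary Material

## A Related Work

**Multi-objective convergence.** FB-MOAC is developed further by Amidzadeh & Di Francesco (2025). Liu & Vicente (2019) obtain an $\mathcal O(1/K)$ iteration rate for a weighted strongly convex loss. They assume Lipschitz weights, which Zhou et al. (2022) show can fail. Xu et al. (2024) also give an $\mathcal O(1/K)$ bound for a weighted loss. Applying Ghadimi & Lan (2013) to a fixed weighted sum gives an accelerated stochastic rate. None of these results ensures that even the output dominates the initial point. Tanabe et al. (2022), Sonntag & Peitz (2022) and Luo et al. (2025) accelerate multi-objective descent with exact gradients.

For nonconvex losses, Chen (2026) obtains squared stationarity $\mathcal O(K^{-1/2})$ with constant batches. Zhuo et al. (2026) obtain $\mathcal O(K^{-2/3})$ under a mean-square smoothness condition that we do not impose. Neither result constrains the individual queries to be safe.

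**Safe learning.** Papini et al. (2022) prove monotone improvement with high probability for one objective, and our on-policy call is a multi-objective analogue. Garcelon et al. (2020) allow a fractional cumulative loss against a baseline. Usmanova et al. (2024) keep all queries feasible, given a strictly feasible start and noisy constraint values. In our problem all $m$ constraints are active at the start, and their values are never observed.

**Techniques.** The rounds build on acceleration (Nesterov, 2004) and gradient sliding (Lan, 2016). The actor combines the correction of Tseng (2000) with optimistic exponential weights (Rakhlin & Sridharan, 2013). We also use robust selection (Nemirovski & Yudin, 1983), truncation around a reference gradient (Nazin et al., 2019), random-level estimation (Rhee & Glynn, 2015) and gradient sums along chains (Rockafellar, 1966). Appendix C.2 adapts proximal steps (Carmon et al., 2018) and recursive regularization (Allen-Zhu, 2018). Lemma C.1 is a standard change of measure (see Tsybakov, 2009). To our knowledge, the lazily renewed chain, the safe prediction through (5) and the separation of the three requirements are new.

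## B Proof of Lemma 3.1

*Proof.* The point $q_k$ is a sum of $k\le N$ points of $X$ divided by $N+k$. Hence $q_k\in X$ and $\|q_k\|\le R/2$. Also $q_1=q_0=0$ and
$$(N+k+1)(q_{k+1}-q_k)=v_k+\tilde v_{k+1}-\tilde v_k-q_k.$$
Consecutive points are therefore within $\nu:=4R/N$ of each other.

Drop the indices $k,j$ from $h$, $\mathcal T$ and $J$. Convexity gives $\sum_{i\ge0}\langle\nabla J(p_i),p_i-p_{i+1}\rangle\ge J(q_k)$, which is the inequality $h\ge\mathcal T$.

Let $\phi=J-\mathcal T$ and $D=\phi(0)$. The function $\phi$ is nonnegative, convex and $L$-smooth, so $\|\nabla\phi\|^2\le2L\phi$. Rearranging the definitions gives
$$\mathcal T(w)=\langle\nabla J(q_k),w\rangle-D,\qquad h(w)=\langle\nabla J(q_k),w\rangle-\tilde D,$$
where $\tilde D=\sum_{i\ge1}\langle\nabla\phi(p_i),p_{i+1}-p_i\rangle$.

Write $p_i=4^{-i}Q_i$. The round indices of $Q_i$ and $Q_{i+1}$ differ by at most $2^i$. For $i\ge1$, the vector
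$$e_i:=(p_{i+1}-p_i)-\tfrac14(p_i-p_{i-1})=4^{-i}\big[\tfrac14(Q_{i+1}-Q_i)+(Q_{i-1}-Q_i)\big]$$
thus has norm at most $\frac34 2^{-i}\nu$. Moreover, $p_i$ is within $\nu/2$ of $4^{-i}q_k$, where $\phi\le D$ by convexity. Hence $\|\nabla\phi(p_i)\|\le\sqrt{2LD}+L\nu/2$.

By convexity, $\sum_{i\ge1}\langle\nabla\phi(p_i),p_i-p_{i-1}\rangle\ge\phi(0)-\phi(q_k)=D$. Using $y\sqrt D\le D/8+2y^2$, we obtain
$$\tilde D\ge\frac D4-\frac{3\nu}4\Big(\sqrt{2LD}+\frac{L\nu}2\Big)\ge\frac D8-3L\nu^2.$$
Consequently $h(z/8)\le\mathcal T(z)/8+3L\nu^2\le J(z)/8+48LR^2/N^2$. □

## C Convergence Analysis of Safe-FB Algorithm

We first analyze one call. We then treat the strongly convex case, the smooth case and the lower bounds.

**Assumption 1:** An episode at $\theta\in\Theta$ gives $\mathbb E[G_j\mid\text{past}]=\nabla J_j(\theta)$ for every $j$.

**Assumption 2.1:** Every $J_j$ is $\mu$-strongly convex on $\mathbb R^d$.

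**Assumption 2.2:** Every $\nabla J_j$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 3:** For some $\sigma>0$, an episode at $\theta\in\Theta$ gives $\mathbb E[\|G_j-\nabla J_j(\theta)\|^2\mid\text{past}]\le\sigma^2$ for every $j$.

The matrix bound $\mathbf B$ assumed for FB-MOAC implies Assumption 3 with $\sigma^2=\|\mathbf B\|$. Dependence between objectives is unrestricted.

**Theorem C.1.** *Let the losses be convex, and let Assumptions 1, 2.2 and 3 hold. A call uses $\lesssim Nb+a^2\sigma^2R^2\ell/\zeta^2$ episodes and returns $x\in X$. With probability at least $1-\delta'$,*
$$\max_jJ_j(x)\le c\le-\frac{u_R(0)}{16}+\zeta,$$
*and every executed point $p$ satisfies $\mathbf J(p)\le6\zeta\mathbf 1$. An on-policy call executes only its base point.*

*Proof.* Write $u_R=u_R(0)$, and let $z^\circ\in X$ attain it.

*Step 1: reference gradients and cost.* By Chebyshev's inequality, a group mean has error above $s/3$ with conditional probability at most $1/(4a^2)$. At least half of the groups do so with probability at most $2^b(4a^2)^{-b/2}=a^{-b}$. Outside this event, the selected ball has radius at most $2s/3$ and contains an accurate mean. Its center then has error at most $s$. So all reference gradients are accurate, except with probability $2Nma^{-b}\le\delta'/2$.

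An on-policy call has $N\le7$ and uses $b\lceil(24a\sigma R/\zeta)^2\rceil$ episodes, which is within the stated bound. Smoothness gives $J_j(x)\le\langle\hat g_j(0),x\rangle+\zeta/4+LR^2/2\le c$. Comparison with $z^\circ$ and convexity give $c\le-u_R+\zeta$. This settles that case.

Any other call uses at most $2Nb\,(2+(12a\sigma R/(N\zeta))^2)+2NB$ episodes. Since $b\lesssim N\ell$, this is also within the bound.

*Step 2: concentration.* Lemma 3.1 gives $\|w-p_1\|\le9R/8$ for $\|w\|\le R$, and $\|p_i-p_{i+1}\|\le\frac58 4^{-i}R$. As long as the reference gradients are accurate, it follows that
$$|\hat h_{k,j}-h_{k,j}|_R\le\tfrac43sR\le N\zeta.\tag{8}$$
Let $\mathbb E_t$ condition on everything before the corrections of step $t$ are drawn. Then
$$\mathbb E_t\xi^{\rm raw}_{t,j}=h_{k,j}-\hat h_{k,j},\qquad\mathbb E_t|\xi^{\rm raw}_{t,j}|_R^2\le\big(\tfrac98+\tfrac5{16}\big)^2R^2(\sigma^2+s^2)\le V^2.$$
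Clipping changes the mean by at most $V^2/\tau$ in the norm $|\cdot|_R$. We stop all processes at the first inaccurate reference gradient, or when the call returns.

Put $x^\circ=z^\circ/8$, $W=\tau\ell$ and $\bar H_t=\sum_j\beta_{t,j}H_{t,j}$. Let $Z_t$ be either $-\xi_{t,j}(w_t)$ for a fixed $j$, or $\sum_j\beta_{t,j}\xi_{t,j}(x^\circ)$. Let $\bar Z_t$ be the conditional mean of its unclipped version. We have $|Z_t|\le\tau$, and $e^y\le1+y+y^2$ for $|y|\le1$. Therefore
$$\mathbb E_te^{(Z_t-\bar Z_t)/\tau}\le e^{2V^2/\tau^2}=e^{2\ell/(NB)}.$$
By Ville's inequality, all partial sums of $Z_t-\bar Z_t$ are at most $3W$, except with probability $e^{-\ell}$. Writing $k(t)$ for the round of step $t$, we obtain for all $k,j$
$$\sum_{t\le kB}(h_{k(t),j}-H_{t,j})(w_t)\le3W,\qquad\sum_{t\le kB}\Big(\bar H_t-\sum_j\beta_{t,j}h_{k(t),j}\Big)(x^\circ)\le3W.\tag{9}$$
Next, $Y_t=\sum_j\beta_{t,j}|\xi_{t,j}|_R^2$ lies in $[0,\tau^2]$ and has conditional mean at most $V^2$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E\exp(\sum_tY_t/\tau^2)\le e^{2\ell}$. Hence, except with probability $e^{-\ell}$,
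$$\sum_tY_t/\tau\le3W.\tag{10}$$
The total failure probability is at most $\delta'/2+(m+2)e^{-\ell}\le\delta'$. Assume (8)–(10) from now on. By (1), $W/B\le N\zeta/12$ and $49LR^2\le N^2\zeta$.

*Step 3: the scores bound the losses.* We have $x_k-q_k=(v_k-\tilde v_k)/(N+k)$. Since $v_k\in X_k$, projection gives $\|v_k-\tilde v_k\|\le\|v_k-v_{k-1}\|$. Smoothness, convexity and $\mathcal T\le h$ yield
$$
\begin{aligned}
(N+k)J_j(x_k)&\le(N+k)\mathcal T_{k,j}(x_k)+\tfrac L{2N}\|v_k-v_{k-1}\|^2\\
&\le(N+k-1)J_j(x_{k-1})+h_{k,j}(v_k)+\tfrac L{2N}\|v_k-v_{k-1}\|^2.
\end{aligned}
$$
Sum from $x_0=0$. As $h_{k,j}$ is affine, (9) gives
$$(N+k)J_j(x_k)\le C_{k,j}+N\zeta/4.\tag{11}$$

*Step 4: the scores are small.* The normalizers of the two weight updates satisfy
$$\tau\log\sum_j\omega_{t-1,j}e^{\hat h_{k,j}(w_t)/\tau}=\sum_j\beta_{t,j}\hat h_{k,j}(w_t)-\tau\,\mathrm{KL}(\beta_t\|\omega_{t-1}),$$
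$$\tau\log\sum_j\beta_{t,j}e^{\xi_{t,j}(w_t)/\tau}\le\sum_j\beta_{t,j}\xi_{t,j}(w_t)+Y_t/\tau.$$
It follows that
$$H_{t,j}(w_t)\le\bar H_t(w_t)+\tau\log\frac{\omega_{t,j}}{\omega_{t-1,j}}+\frac{Y_t}\tau.\tag{12}$$
Suppose that $x^\circ\in X_k$. The optimality condition of (3) gives
$$
\begin{aligned}
\sum_j\beta_{t,j}\langle\nabla\hat h_{k,j},w_t-x^\circ\rangle\le{}&\tfrac L{2N}\big(\|v_{k-1}-x^\circ\|^2-\|w_t-x^\circ\|^2-\|w_t-v_{k-1}\|^2\big)\\
&+\tfrac\tau{2R^2}\big(\|z_{t-1}-x^\circ\|^2-\|w_t-x^\circ\|^2\big).
\end{aligned}
$$
Expanding $\|z_t-x^\circ\|^2$ by (4), and using $R\|\nabla\xi\|\le|\xi|_R$, gives
$$\sum_j\beta_{t,j}\langle\nabla\xi_{t,j},w_t-x^\circ\rangle\le\tfrac\tau{2R^2}\big(\|w_t-x^\circ\|^2-\|z_t-x^\circ\|^2\big)+\frac{Y_t}{2\tau}.$$
The two left sides add up to $\bar H_t(w_t)-\bar H_t(x^\circ)$.

Now suppose that $x^\circ\in X_1\cap\dots\cap X_k$. Add both inequalities to (12) and sum over $t\le kB$. Within each round, Jensen's inequality replaces $w_t$ by its average in the terms multiplied by $L/(2N)$. The sums then telescope:
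$$B\,C_{k,j}\le\sum_{t\le kB}\bar H_t(x^\circ)+\frac{LB\|x^\circ\|^2}{2N}+\tau\big(\log m+\tfrac12\big)+\frac3{2\tau}\sum_{t\le kB}Y_t.$$
By (10), the last two terms total at most $6W$. Lemma 3.1 gives $h_{i,j}(x^\circ)\le-u_R/8+48LR^2/N^2$ for every round $i$. Together with (9), this yields
$$C_{k,j}\le-\frac{ku_R}8+\frac{49LR^2}N+\frac{9W}B\le-\frac{ku_R}8+\frac74N\zeta.\tag{13}$$
By (8), $C_{k,j}+\hat h_{k,j}(x^\circ)\le\frac74N\zeta+\zeta+N\zeta\le4N\zeta$, so $x^\circ\in X_{k+1}$. Since $x^\circ\in X_1$, induction shows that no $X_k$ is empty and that (13) holds for all $k$. Taking $k=N$ in (11) and (13) proves both bounds on $c$.

*Step 5: executed points.* We have $q_1=0$. For $k\ge1$, use (8), (11) and $\tilde v_{k+1}\in X_{k+1}$ to get
$$(N+k+1)\mathcal T_{k,j}(q_{k+1})\le(N+k)J_j(x_k)+h_{k,j}(\tilde v_{k+1})\le\tfrac{21}4N\zeta.$$
By smoothness, $J_j(q_{k+1})\le\frac{21}4\zeta+8LR^2/N^2\le6\zeta$. Every executed point lies on a segment $[0,q_k]$, so convexity completes the proof. □

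*Remarks.* Exploration harms the base point by at most a constant multiple of the tolerance. An improvement already achieved can therefore pay for a call that enlarges it by a constant factor.

### C.1 The strongly convex and smooth case

**Theorem C.2.** *Let Assumptions 1, 2.1, 2.2 and 3 hold, with $0<\varepsilon<\Delta_0$ and $0<\delta<1$. For each row of Table 2, the number of episodes of Safe-FB always satisfies (6). With probability at least $1-\delta$, the run meets the requirement of that row and $u(\hat\theta)\le\varepsilon$.*

*Moreover, there is a random Pareto-optimal point $\theta^*$ dominating $\theta^0$ such that*
$$\mathbb E\|\hat\theta-\theta^*\|^2\lesssim\varepsilon/\mu.$$
*On the same event of probability $1-\delta$, it dominates every accepted point.*

*Proof.* *Number of calls.* The parameters of a call satisfy
$$N=\lceil56\sqrt{\alpha\kappa}\,\rceil,\qquad R^2/\zeta^2=2048/(\mu\Delta),\qquad LR^2/\zeta=64\alpha\kappa.$$
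In particular, a call is on-policy exactly when $\alpha=1/(64\kappa)$.

A level ends once its accepted values of $\alpha$ sum to at least $32$. This allows at most $32$ calls in the first row and $\lceil2048\kappa\rceil$ in the third. In the second row, each acceptance raises $M/\Delta$ by $\alpha/32$. After at most $32$ acceptances, $M/\Delta\ge1/(64\kappa)$. The ratio then grows by the factor $33/32$ until it reaches $1$, and at most $32$ calls follow.

In every row, a level thus has at most $\bar I\lesssim I$ calls. Their values of $N$ sum to $\lesssim A$, by a geometric sum in the second row. The probability that a call at level $r$ violates Theorem C.1 is at most $4^{-r}\delta/2$. These probabilities sum to less than $\delta$.

*Accuracy.* Suppose that no call fails. Each acceptance then lowers all losses by at least $\zeta$. We show that a level entered with $u\le2\Delta$ is left with $u\le\Delta$. If the accepted tolerances reach $\Delta$, this is Lemma 2.1(a). If a call is rejected, then $-\zeta<c\le-u_R/16+\zeta$. So $u_R<\alpha\Delta$, and Lemma 2.1(c) gives $u<\Delta$. By induction, $u(\hat\theta)\le\varepsilon$.

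*Safety.* The accepted point $\theta$ always satisfies $\mathbf J(\theta)\le\mathbf J(\theta^0)-M\mathbf 1$, which proves output safety. In the third row only accepted points are executed, so the run is monotone. In the second row, a call that is not on-policy has $\zeta\le M/32$. Its executed points therefore satisfy
$$\mathbf J(p)\le\mathbf J(\theta)+6\zeta\mathbf 1\le\mathbf J(\theta^0).$$

*Cost.* At level $r$ we have $b\lesssim1+\Lambda/(1+r)$ and $\ell\lesssim\log(2mI/\delta)+r$. By Theorem C.1, the level costs
$$\lesssim A\Big(1+\frac\Lambda{1+r}\Big)+2^{-r/2}\,\frac{I\sigma^2(\log(2mI/\delta)+r)}{\mu\varepsilon}.$$
Summing over $r<n$ and using $\Lambda\log n\le n+\Lambda\log\Lambda$ gives (6).

*Convergence in mean.* If no call fails, take $\theta^*=z(\hat\theta)$ and apply Lemma 2.1(b). Otherwise, let $r$ be the level of the first failure and $\theta$ the accepted point on entering it. Take $\theta^*=z(\theta)$. This point dominates $\theta^0$, and $\|\theta-\theta^*\|^2\le2^{r+2}\varepsilon/\mu$.

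Regardless of failures, the accepted point travels at most $33\sqrt{2\Delta/\mu}$ in a level. Summing over the remaining levels gives $\|\hat\theta-\theta^*\|^2\lesssim2^r\varepsilon/\mu$. This case has probability at most $4^{-r}$, so the sum over $r$ contributes $\lesssim\varepsilon/\mu$. □

**Corollary C.1.** *There are universal constants $c_0,C_0>0$ such that, for any budget $K\ge C_0A\Lambda\log\Lambda$, Safe-FB meets the chosen requirement with probability at least $1-\delta$ and*
$$\mathbb E\|\hat\theta-\theta^*\|^2\lesssim\frac{\Delta_0}\mu e^{-c_0K/A}+\frac{I\sigma^2\log(2mI/\delta)}{\mu^2K}.$$

*Proof.* Take $\varepsilon=\Delta_0e^{-c_0K/A}+C_0I\sigma^2\log(2mI/\delta)/(\mu K)$ in Theorem C.2. If $\varepsilon\ge\Delta_0$, return $\theta^0$ and use Lemma 2.1(b). □

### C.2 The smooth case

**Theorem C.3.** *Let $\Theta=\mathbb R^d$, and let Assumptions 1, 2.2 and 3 hold. Suppose that each $J_j+\frac\rho2\|\cdot\|^2$ is convex, with $0\le\rho\le L$, and that $0<\varepsilon^2\le L\Delta_0$. There is an algorithm using*
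$$\tilde{\mathcal O}\Big(\frac{\sqrt{L\Delta_0}}\varepsilon+\frac{\sigma^2+\sqrt{L\rho}\,\Delta_0}{\varepsilon^2}+\frac{\rho\Delta_0\sigma^2}{\varepsilon^4}\Big)$$
*episodes whose run, with probability at least $1-\delta$, is conservative and satisfies $\chi(\hat\theta)\le\varepsilon$.*

*Proof.* Put
$$\lambda=\max\{\rho,\varepsilon^2/\Delta_0\},\quad n=\lfloor\log_2(L/\lambda)\rfloor+1,\quad\lambda_i=2^i\lambda,\quad\eta=\frac\varepsilon{4n+8},\quad\varepsilon_i=\frac{\eta^2}{\lambda_i}.$$
We run conservative Safe-FB on regularized losses, splitting $\delta$ equally among at most $\Delta_0/\varepsilon_0+n+1$ runs. Assume that all runs succeed.

Start with $\vartheta_0=\theta^0$. The losses $\mathbf F^0=\mathbf J+\lambda\|\cdot-\vartheta_0\|^2\mathbf 1$ have gap at most $\Delta_0$ at $\vartheta_0$. Run from $\vartheta_0$ to a point $\vartheta_1$ of gap at most $\varepsilon_0$. If $\lambda\|\vartheta_1-\vartheta_0\|^2>\varepsilon_0$, replace $\vartheta_0$ by $\vartheta_1$ and repeat. Each replacement lowers every $J_j$ by at least $\varepsilon_0$. By Lemma 2.1(a) there are at most $\Delta_0/\varepsilon_0$ replacements, and we impose this as a cap.

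Next, for $i=1,\dots,n$, let $\mathbf F^i=\mathbf F^{i-1}+\lambda_i\|\cdot-\vartheta_i\|^2\mathbf 1$. Its gap at $\vartheta_i$ is at most that of $\mathbf F^{i-1}$, hence at most $\varepsilon_{i-1}$. Run from $\vartheta_i$ to a point $\vartheta_{i+1}$ of gap at most $\varepsilon_i$. Output $\hat\theta=\vartheta_{n+1}$.

The vectors $\mathbf F^i(\vartheta_i)$ are nonincreasing in $i$, because $\mathbf F^{i+1}(\vartheta_{i+1})=\mathbf F^i(\vartheta_{i+1})\le\mathbf F^i(\vartheta_i)$. Every point $p$ executed or returned by a run on $\mathbf F^i$ therefore satisfies
$$\mathbf J(p)\le\mathbf F^i(p)\le\mathbf F^i(\vartheta_i)\le\mathbf J(\vartheta_0)\le\mathbf J(\theta^0).$$
Thus the whole run is conservative.

For $1\le i\le n$ we likewise have
$$\mathbf F^{i-1}(\hat\theta)+\lambda_i\|\hat\theta-\vartheta_i\|^2\mathbf 1\le\mathbf F^n(\hat\theta)\le\mathbf F^i(\vartheta_i)=\mathbf F^{i-1}(\vartheta_i).$$
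The gap of $\mathbf F^{i-1}$ at $\vartheta_i$ is at most $2\varepsilon_i$, so $\lambda_i\|\hat\theta-\vartheta_i\|\le\sqrt2\,\eta$. The stopping rule of the first phase gives $\lambda\|\hat\theta-\vartheta_0\|\le\lambda\|\hat\theta-\vartheta_1\|+\eta\le2\eta$. The total regularizer thus has gradient norm at most $4(n+1)\eta$ at $\hat\theta$.

Since $\mathbf F^n$ is $5\lambda_n$-smooth, Lemma 2.1(d) bounds its stationarity measure at $\hat\theta$ by $\sqrt{10}\,\eta$. Hence $\chi(\hat\theta)\le(4n+8)\eta=\varepsilon$.

Finally, $\mathbf F^i$ is $\lambda_i$-strongly convex and $9L$-smooth. By (6), each of the $\tilde{\mathcal O}(\lambda\Delta_0/\varepsilon^2)$ runs costs $\tilde{\mathcal O}(\sqrt{L/\lambda}+\sigma^2/\varepsilon^2)$ episodes. Substituting $\lambda$ gives the claim. □

### C.3 Lower bounds

**Theorem C.4.** *Let $\kappa\ge100$, $\delta\le1/32$ and $\varepsilon\le\Delta_0/4$, and fix a row of Table 2. Suppose that a possibly randomized algorithm uses at most $K$ episodes. Suppose also that, on every instance of Theorem C.2, it meets the requirement and attains $u(\hat\theta)\le\varepsilon$ with probability at least $1-\delta$. Then (7) holds, already for $d=1$.*

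*A deterministic monotone algorithm also needs $K\gtrsim\kappa\log(\Delta_0/\varepsilon)$, even with exact gradients.*

We take $\Theta=\mathbb R$ and $\theta^0=0$, with independent $\mathcal N(0,\sigma^2)$ noise on each gradient. In the *base instance*, with law $\mathbb P_0$, all losses equal $f(\theta)=\frac\mu2(\theta-r)^2$, where $r=\sqrt{8\varepsilon/\mu}$. Success there requires $\hat\theta\ge r/2$. Put
$$g=\mu r,\qquad n_*=\frac{\sigma^2\log(m/\delta)}{48g^2}=\frac{\sigma^2\log(m/\delta)}{384\mu\varepsilon}.$$

**Lemma C.1.** *Let $\mathbb P_j$ arise from the base instance by changing the derivative of loss $j$ by at most $2g$ on a set $U$, and nowhere else. Stop the run just before it would receive more than $n_*$ observations from $U$, including in the record its next chosen point. If an event $E$ of the stopped run has $\mathbb P_j(E)\le\delta$ for all $j$, then $\mathbb P_0(E)<1/4$.*

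*Proof.* Let $Z_j=d\mathbb P_j/d\mathbb P_0$ for the stopped run, and put $y=4g^2n_*/\sigma^2=\frac1{12}\log(m/\delta)$. A Gaussian shift $s$ multiplies the conditional second moment of a likelihood ratio by $e^{s^2/\sigma^2}$. Hence $\mathbb E_0Z_j^2\le e^y$ and $\mathbb E_jZ_j^{-2}\le e^y$. For $i\ne j$, independence of the noise makes the product of the ratios a martingale, so $\mathbb E_0Z_iZ_j=1$.

Suppose that $\mathbb P_0(E)\ge1/4$. Cauchy–Schwarz gives $1/16\le\delta e^y$. As $\delta\le1/32$, this implies $5y\ge\log(1/\delta)$. Comparison with the mixture of the $\mathbb P_j$ gives
$$\frac7{32}\le\frac12\,\mathbb E_0\Big|\frac1m\sum_jZ_j-1\Big|\le\frac12\sqrt{\frac{e^y-1}m}.$$
So $e^y\ge1+m/6\ge m^{1/6}$. Together these give $11y\ge\log(m/\delta)=12y$, a contradiction. □

*Proof of Theorem C.4.* *Output-safe runs.* Replace loss $j$ by $\mu\theta^2/2$, and take $U=\mathbb R$. Only $\hat\theta=0$ is safe in this instance. If $K\le n_*$, Lemma C.1 gives $\mathbb P_0(\hat\theta\ne0)<1/4$, contradicting success on the base instance. Thus $K>n_*$.

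*Walls.* A *wall at $w\ge0$* adds to loss $j$ the function that vanishes on $(-\infty,w]$ and has derivative
$$\min\{(L-\mu)(\theta-w)_+,\,2g\}.$$
The new loss is $\mu$-strongly convex and $L$-smooth, and the initial gap remains at most $4\varepsilon$. Lemma C.1 applies with $U=(w,\infty)$.

Put $\eta=2r/(\kappa-1)$. The new loss has derivative at least $-g$ on $[0,\infty)$, and at least $g$ on $[w+\eta,\infty)$. Therefore
$$0\le p\le w\ \text{ and }\ p'>2(w+\eta)-p\quad\Longrightarrow\quad J_j(p')>J_j(p).\tag{14}$$

*Conservative runs.* Let $w_i=2\eta(2^i-1)$, so that $w_{i+1}=2(w_i+\eta)$. For $0\le i<\lfloor\log_2(\kappa/8)\rfloor$ we have $w_{i+1}<r/2$. Let $E_i$ be the event that the algorithm chooses a point beyond $w_{i+1}$ after at most $n_*$ episodes beyond $w_i$.

By (14) with $p=0$, the event $E_i$ violates the requirement under a wall at $w_i$. Hence $\mathbb P_0(E_i)<1/4$. A successful run does pass $w_{i+1}$. So with $\mathbb P_0$-probability at least $1/2$, more than $n_*$ episodes lie in $(w_i,w_{i+1}]$. These intervals are disjoint, and taking expectations gives
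$$K\ge\tfrac12n_*\lfloor\log_2(\kappa/8)\rfloor.$$

*Monotone runs.* Let $E_w$ be the event that the sequence $\theta^0,\dots,\theta^{K+1}$ contains a point $p$ and later a point $p'$ as in (14), with at most $n_*$ episodes beyond $w$ before $p'$. This event violates monotonicity under a wall at $w$, so $\mathbb P_0(E_w)<1/4$.

On a successful run, the intervals $[p,p')$ between consecutive running maxima cover $[0,r/4]$. There are two cases.

- If $p'-p>6\eta$, then $E_w$ holds for every $w$ in the first third of the interval. Indeed, (14) applies and no earlier episode lies beyond $w$.
- If $p'-p\le6\eta$, consider $w\le r/4$ in the interval. The run later passes $w+8\eta$, which is below $r/2$ and above $2(w+\eta)-p$. So $E_w$ holds unless $(w,w+8\eta]$ contains more than $n_*$ episodes.

The exceptional $w$ in the second case have total length at most $8\eta K/n_*$. On a successful run, $E_w$ therefore holds on a subset of $[0,r/4]$ of length at least $r/12-8\eta K/n_*$. Consequently
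$$\frac r{16}\ge\int_0^{r/4}\mathbb P_0(E_w)\,dw\ge\frac{31}{32}\cdot\frac r{12}-\frac{8\eta K}{n_*},$$
which gives $K\ge n_*(\kappa-1)/1024$.

*Exact gradients.* Take instead $r=\sqrt{2\Delta_0/\mu}$, and let $p<r$ be the current running maximum. Adding $\frac{L-\mu}2(\theta-p)_+^2$ to the losses changes no past observation. A deterministic monotone algorithm can thus choose $p'>p$ only if
$$\tfrac{L-\mu}2(p'-p)^2\le f(p)-f(p')\le\mu(r-p)(p'-p).$$
This gives $r-p'\ge(1-\frac2{\kappa-1})(r-p)$. Success therefore requires $(1-\frac2{\kappa-1})^{2(K+1)}\Delta_0\le\varepsilon$, which proves the last claim. □

*Remarks.* The factor $\sqrt\kappa$ in the first two rows is already needed for one objective. Deterministic first-order methods in high dimension require $\gtrsim\sqrt\kappa\log(\Delta_0/(\kappa\varepsilon))$ exact gradients (Nemirovski & Yudin, 1983; Nesterov, 2004).

*Remarks.* Suppose that an algorithm with a finite budget guarantees $\mathbb E\,\mathbf J(\hat\theta)\le\mathbf J(\theta^0)$ on every instance. It must then output $0$ almost surely when one loss is $\mu\theta^2/2$. The Gaussian laws are mutually absolutely continuous, so it also outputs $0$ almost surely on the base instance. Exact descent on average is therefore incompatible with learning from noisy gradients alone.
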